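\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Phase Transition of Community Detection\\ under Adaptive Sampling with a Budget per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network whose nodes are assigned independently and uniformly to $K$ communities. Sampling a pair of nodes returns 1 with probability $p$ if they share a community and with probability $q<p$ otherwise. Each node may take part in at most $D$ observations. We ask whether choosing the pairs adaptively moves the phase transition for weak recovery, that is, for beating a random guess by a margin that does not vanish with the network size. It does. For $K=2$ and fixed $0<q<p<1$, weak recovery is possible if and only if $(D-1)\theta>1$, where $\theta=(p-q)/\min\{p+q,2-p-q\}$. This is the uniqueness threshold of the Ising model. With symmetric noise, non-adaptive strategies fail below the Kesten--Stigum threshold $(D-1)\theta^2=1$, so the gain is quadratic. For fixed $p,q$ and large $K$, the smallest sufficient budget is $2\log K/\log(p/q)+O(1)$, while non-adaptive strategies need $\Omega(K)$. Two rounds of sampling attain both limits. The margin gained in this new phase is small, and we determine the order of its logarithm. If $p+q\le1$, $D(p-q)$ exceeds a large constant, $s=D(p-q)^2/p$ is below a small constant, and pairs may be resampled, the best margin in a large network is $\exp(-\Theta(1/s))$ for every fixed $K$.
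\end{abstract}

\section{Introduction}

Community detection from randomly sampled interactions has a phase transition. Below a critical amount of data, no algorithm classifies the nodes better than a random guess. For two symmetric communities, the critical point is the Kesten--Stigum threshold. Yun and Proutiere \cite{YP14} introduced a framework in which the sampled pairs may depend on earlier outcomes, and they studied when almost all nodes can be classified. In their experiments the adaptive algorithm also beat a random guess well below the threshold. They attributed this to its first step, which spends a fixed part of the budget on a vanishing fraction of the nodes.

That step raises the number of observations per node, which a non-adaptive strategy can do as well. It leaves open whether \emph{reacting to the outcomes} moves the phase transition. To isolate this effect, we give every node the same budget $D$. This is also the natural constraint when an observation takes effort from the two individuals concerned.

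We show that adaptivity changes the order of magnitude of the critical budget. The threshold of a non-adaptive strategy is governed by typical outcomes, and that of an adaptive strategy by the most favourable outcomes. Favourable outcomes occur on a small but positive fraction of any large collection of disjoint subgraphs of bounded size. An adaptive strategy can find these subgraphs and spend their remaining budget on connecting them to each other.

\medskip\noindent
{\bf Contributions.} The labels are independent and uniform on $K$ communities, and $0<q<p<1$ are known. The \emph{advantage} of a strategy is its expected proportion of correctly classified nodes minus $1/K$. Weak recovery means that the advantage stays bounded away from zero as the number $n$ of nodes grows. Let
\begin{equation}\label{eq:par}
\theta=\frac{p-q}{\min\{p+q,\,2-p-q\}},\qquad \kappa=\frac{(p-q)^2}{p},\qquad s=D\kappa .
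\end{equation}

\noindent
{\it a. Two communities.} For $K=2$ and fixed $p,q,D$, adaptive weak recovery is possible if and only if
\begin{equation}\label{eq:main}
(D-1)\theta>1 .
\end{equation}
When $p+q=1$, every non-adaptive strategy fails if $(D-1)\theta^2<1$. For example, with $p=0.55$ and $q=0.45$, non-adaptive sampling fails for all $D\le100$, and adaptive sampling succeeds exactly when $D\ge12$.

\medskip\noindent
{\it b. Many communities.} For fixed $p,q$, the smallest budget that allows adaptive weak recovery is $2\log K/\log(p/q)+O(1)$ as $K\to\infty$. Here $n$ tends to infinity first. Non-adaptive strategies need a budget at least linear in $K$. The algorithm behind (a) and (b) uses two rounds, never samples a pair twice, and runs in time polynomial in $n$. The lower bounds hold for all adaptive strategies.

\medskip\noindent
{\it c. The optimal advantage in the new phase.} Suppose that $p+q\le1$, $D(p-q)\ge C$, $s\le c$ and $n\ge e^{C/s}$, for suitable constants depending only on $K$. Suppose also that pairs may be resampled, as in \cite{YP14}. Then the optimal advantage lies between $e^{-C/s}$ and $e^{-c/s}$. The advantage is thus very small far below the Kesten--Stigum threshold, and no strategy can avoid this. The bounds are uniform in $p,q,D$, so they also cover sparse interactions. Finally, for $p=a/n$, $q=b/n$ and $D$ proportional to $n$, adaptive sampling with resampling achieves weak recovery for \emph{all} $a>b>0$.

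\medskip\noindent
{\bf Related work.} The threshold of the sparse two-community block model was predicted in \cite{DKMZ} and established in \cite{MNS15,Mas14,MNS18}. For an arbitrary fixed sampling graph, impossibility results follow from information percolation \cite{AB20,PW20}. That method needs the graph to be independent of the outcomes. Our results show that its conclusion can fail without this assumption.

Work on adaptive sampling has mostly concerned accurate recovery under a total budget. The optimal error exponent was found in \cite{YP19}. Exact recovery from noisy pair queries is studied in \cite{MS17,XH22}, and from neighbourhood queries in \cite{BMOT}. The closest model to ours is that of Giraud et al.\ \cite{GILL}, who limit the number of observations per node and forbid resampling. They show that when this limit is of the Kesten--Stigum order or smaller, a constant fraction of the sampled pairs must straddle the two communities. This does not exclude a positive advantage. To our knowledge, the weak recovery threshold under a budget per node has not been determined before.

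Our proofs use several known tools. The necessity of \eqref{eq:main} comes from Weitz's recursion \cite{Wei06}; the same threshold governs rapid mixing on general graphs \cite{MSly13}. Random bipartite graphs with ports are standard gadgets in hardness proofs for counting \cite{Sly10,GSVY}. Our hierarchical construction is in the spirit of \cite{Dys69,NS86}. Keeping the successful outcomes of random operations and then joining them is also how cluster states are grown in quantum computing \cite{DR05}. Other tools are credited where they are used.

\section{Models and Objectives}

The network has a set $V$ of $n$ nodes, with independent labels $\sigma_v$ that are uniform on $\{1,\dots,K\}$, $K\ge2$. The $t$-th observation concerns two distinct nodes $u_t,v_t$. Given the labels and the past, its outcome $Y_t$ is Bernoulli with mean $p$ if $\sigma_{u_t}=\sigma_{v_t}$, and with mean $q$ otherwise.

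\subsection{Sampling strategies}

A strategy $\pi$ chooses each pair from the earlier outcomes and its own randomness. It may choose a pair several times. It must respect the \emph{budget per node}: each node appears in at most $D$ observations. The observations thus form a multigraph of maximum degree at most $D$, which we call the \emph{sampled graph}. The strategy is \emph{non-adaptive} if it chooses all pairs before seeing any outcome.

When it stops, the strategy outputs labels $\hat\sigma_v$. Its advantage is
\[
\Adv^\pi_n=\E\Big[\max_{\varpi}\frac1n\big|\{v:\varpi(\hat\sigma_v)=\sigma_v\}\big|\Big]-\frac1K ,
\]
where $\varpi$ ranges over the permutations of the labels. Let $\Adv^\star_n$ be the supremum over all strategies. A sequence of strategies achieves \emph{weak recovery} if $\liminf_n\Adv_n^\pi>0$. For fixed $p,q$, we write $D_K^\star$ for the smallest $D$ at which weak recovery is possible.

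\subsection{The posterior as a Potts model}

Let $x_v=e_{\sigma_v}-\frac1K\one\in\mathbb R^K$, where $(e_i)$ is the standard basis. Then $\|x_v\|\le1$ and $x_u\cdot x_v=1_{\{\sigma_u=\sigma_v\}}-1/K$. Put $\ell_t=\log\frac pq$ if $Y_t=1$, and $\ell_t=\log\frac{1-p}{1-q}$ otherwise. The \emph{coupling} $J_{uv}=J_{vu}$ is the sum of $\ell_t$ over the observations of the pair $\{u,v\}$.

The probabilities with which the strategy chooses its pairs cancel in Bayes' formula. Hence, for every strategy, the posterior is
\begin{equation}\label{eq:post}
\mu(\sigma)\propto\exp\Big(\sum_t\ell_t1_{\{\sigma_{u_t}=\sigma_{v_t}\}}\Big)\propto e^{\mathcal E_J(\sigma)},\qquad
\mathcal E_J(\sigma)=\frac12\sum_{u,v}J_{uv}\,x_u\cdot x_v .
\end{equation}
We write $\av{\cdot}$ for averages under $\mu$. The components of the sampled graph are independent under $\mu$, and the law of each is invariant under permutations of the labels.

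\section{Lower Bounds}

\subsection{Non-adaptive Sampling}

We start with the benchmark, which is a direct consequence of \cite{PW20}. Let
\[
\eta=\big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\big)^2 .
\]

\begin{proposition}\label{prop:na}
Fix $K$, and let $p,q,D$ possibly depend on $n$. If $\limsup_n2(D-1)\eta/K<1$, then $\Adv_n^\pi\to0$ for all non-adaptive strategies.
\end{proposition}

For $K=2$ and $p+q=1$, we have $\eta=\theta^2$, and this is the Kesten--Stigum condition. Whenever $p+q\le1$, we have $\eta\le2\kappa$, so non-adaptive strategies fail if $s\le1/4$.

\subsection{Adaptive Sampling}

The first result holds whatever the outcomes are, and so it is unaffected by adaptivity.

\begin{theorem}\label{thm:low}
Fix $K,D,p,q$. Then $\Adv_n^\star\to0$ under either of the following conditions:
\[
\text{\rm(i)}\ \ (D-1)\theta\le1;\qquad\qquad
\text{\rm(ii)}\ \ 2(p/q)^{D/2}<(K-D)\big(1-\sqrt{q/p}\big).
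\]
\end{theorem}

The second result limits the fraction of the network on which a strategy can collect favourable outcomes.

\begin{theorem}\label{thm:small}
For every $K$ there is $c>0$ such that the following holds. If $p+q\le1$, $D(p-q)\ge1$, $s\le c$ and $n\ge e^{1/s}$, then $\Adv_n^\star\le e^{-c/s}$.
\end{theorem}

The proof shows that $J$ has small operator norm once an exponentially small fraction of the nodes is removed. The support of $J$ may depend arbitrarily on its earlier entries, so results for matrices with independent entries do not apply. We use a chaining argument for martingales instead.

\section{Algorithms}

Both of our algorithms first produce many disjoint \emph{blocks}. A block is a set of nodes that has no observation with any outside node. It has $M$ designated nodes with spare budget, called \emph{ports}. We write $m_g$ for the average of $x_v$ over the ports of block $g$. The block is useful when $\av{\|m_g\|^2}$ is bounded below, since it then behaves like a single node with a large budget. Algorithm~\ref{alg:link} clusters such blocks.

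\begin{algorithm}[ht]
\caption{Link}\label{alg:link}
\begin{algorithmic}
\STATE {\bf Input:} $2G$ blocks with $M$ ports each, and an integer $r$.
\STATE {\bf 1. Sampling.} Call $G$ blocks left and the others right. Match the left ports to the right ports uniformly at random. Sample each matched pair $r$ times.
\STATE {\bf 2. Scoring.} For a matched pair with average outcome $\bar Y_{uv}$, let $Z_{uv}=\frac{\bar Y_{uv}-q}{p-q}-\frac1K$. With $g(u)$ the block of $u$, let $S(f,f')=\frac1{GM}\sum_{(u,v)}f_{g(u)}f'_{g(v)}Z_{uv}$ for $f,f'\in\{\pm1\}^G$.
\STATE {\bf 3. Optimization.} Find $(\hat f,\hat f')$ maximizing $S$ up to a constant factor, using \cite{AN06}.
\STATE {\bf Output:} Label a left port 1 if its block has $\hat f_g=1$, and 2 otherwise. Label all other nodes independently and uniformly at random.
\end{algorithmic}
\end{algorithm}

If the number of blocks is odd, we ignore one. If $G=0$, all nodes are labelled at random.

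\subsection{Two Rounds}

Select-and-Link (SL) uses a fixed simple bipartite graph $H$ of maximum degree at most $D$, whose ports have degree 1. The graph depends on $K,D,p,q$ but not on $n$. It is constructed in Lemma~\ref{lem:gadget}.

\begin{algorithm}[ht]
\caption{Select-and-Link}
\begin{algorithmic}
\STATE {\bf 1. Sampling.} Place $\lfloor n/|V(H)|\rfloor$ disjoint copies of $H$ on $V$. Sample each edge once.
\STATE {\bf 2. Selection.} Keep the copies in which all outcomes are 1. (If $K=2$ and $p+q>1$, keep instead those in which all outcomes are 0.)
\STATE {\bf 3. Linking.} Run Link on the kept copies with $r=1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sl}
Fix $K,D,p,q$. Suppose that either $K=2$ and $(D-1)\theta>1$, or $K\ge3$, $D\ge3$ and
\begin{equation}\label{eq:Bo}
\frac pq>\frac{K-2}{(K-1)^{1-2/D}-1}.
\end{equation}
Then SL achieves weak recovery. It uses two rounds, samples no pair twice, and runs in time polynomial in $n$.
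\end{theorem}

The right side of \eqref{eq:Bo} is the order--disorder point of the Potts model on random $D$-regular graphs \cite{GSVY}. For fixed $p,q$ and large $K$, condition \eqref{eq:Bo} reads
\[
D>\frac{2\log(K-1)}{\log\frac{(p/q)(K-1)}{K-2+p/q}}=\frac{2\log K}{\log(p/q)}+o(1).
\]
Condition (ii) of Theorem~\ref{thm:low} holds when $D$ is below this value by a large enough constant. We obtain our main result.

\begin{corollary}
For all fixed $0<q<p<1$,
\[
D_2^\star=\Big\lfloor\frac1\theta\Big\rfloor+2,\qquad\text{and}\qquad
D_K^\star=\frac{2\log K}{\log(p/q)}+O_{p,q}(1)\quad\text{as }K\to\infty .
\]
\end{corollary}

The same two theorems give $D_K^\star=\Theta_K(1/\theta)$ for every $K$ when $p+q\le1$.

\subsection{Hierarchical Selection}

SL asks a whole block to be favourable at once, which wastes many nodes. Hierarchical Select-and-Link (HSL) builds the blocks by doubling. Let $H_0$ be a single node. Let $H_j$ consist of two copies of $H_{j-1}$ joined by a perfect matching, chosen in Lemma~\ref{lem:hier}. Set $b_j=1600K\,2^{-2j/3}$.

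\begin{algorithm}[ht]
\caption{Hierarchical Select-and-Link}
\begin{algorithmic}
\STATE {\bf Input:} $h$ and $r_1,\dots,r_h$, with $\sum_jr_j\le D/2$. Every node is a block of level 0.
\FOR{$j=1$ {\bf to} $h$}
\STATE Pair up the blocks of level $j-1$. Complete each pair into a copy of $H_j$, and sample each new edge $r_j$ times.
\STATE Keep the copy as a block of level $j$ if every new edge has coupling at least $b_j$.
\ENDFOR
\STATE Run Link on the blocks of level $h$, with all their nodes as ports and $r=\lfloor D/2\rfloor$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hsl}
For every $K$, HSL with suitable inputs has the following properties.
\begin{itemize}
\item[\rm(i)] There are $c,C>0$, depending only on $K$, such that $\Adv_n^{HSL}\ge e^{-C/s}$ whenever $p+q\le1$, $D(p-q)\ge C$, $s\le c$ and $n\ge e^{C/s}$. The number of rounds is $O(\log(1/s))$.
\item[\rm(ii)] If $p=a/n$, $q=b/n$ and $D/n\to\gamma$, with $a>b>0$ and $\gamma>0$ fixed, then HSL achieves weak recovery.
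\end{itemize}
\end{theorem}

Part (i) matches Theorem~\ref{thm:small} up to the constant in the exponent. For part (ii), take $K=2$ and $D=n-1$. Sampling every pair once gives the classical block model, in which weak recovery requires $(a-b)^2>2(a+b)$ \cite{MNS15}. With the same budget at every node, adaptive sampling requires only $a>b$.

\section{Conclusion}

Under a budget per node, adaptive sampling moves the weak recovery threshold for two communities to the uniqueness threshold of the Ising model. For many communities it reduces the critical budget from at least linear to logarithmic in $K$. In the regime of Theorem~\ref{thm:hsl}(i), the optimal advantage is $e^{-\Theta(1/s)}$. We have not determined the exact threshold for a given $K\ge3$, nor the constant in this exponent. The optimal advantage when pairs cannot be resampled also remains open.

\appendix

\section{Lower Bounds}

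Let $\tau_v=(e_1-e_2)\cdot x_v\in\{1,-1,0\}$, and let $U=\{v:\tau_v\ne0\}$ be the union of the first two communities. Put $\rho_{uv}=\av{\tau_u\tau_v}$. By \eqref{eq:post}, the posterior law of $\tau$ given $U$ is an Ising model without external field on the sampled graph induced on $U$. Observation $t$ contributes the coupling $\ell_t/2$, and $|\tanh(\ell_t/2)|\le\theta$.

\begin{lemma}\label{lem:corr}
For every strategy, $(\Adv_n^\pi)^2\le K!\,n^{-2}\sum_{u,v}\E|\rho_{uv}|$.
\end{lemma}

\begin{proof}
Let $F_\varpi=\sum_ve_{\varpi(\hat\sigma_v)}\cdot x_v$. Then $n\Adv_n^\pi=\E\av{\max_\varpi F_\varpi}$. The matrix $\av{x_ux_v^\top}$ is invariant under permutations of the labels and has zero row sums. It therefore equals $\frac12\rho_{uv}(\Id-\one\one^\top/K)$. Hence $\av{F_\varpi^2}\le\sum_{u,v}|\rho_{uv}|$. Sum over $\varpi$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:na}}

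We use the following result of \cite{PW20}. Place independent uniform signs $\tau_v$ on a fixed multigraph, and observe each edge through our channel. Then the mutual information between $\tau_u$ and $\tau_v$, given the outcomes, is at most $\log2$ times the probability that $u$ and $v$ are connected in bond percolation with parameter $\eta$.

Fix the sampled graph and apply this result conditionally on $U$. By Jensen's and Pinsker's inequalities, $\E\rho_{uv}^2$ is at most twice the probability that an open path inside $U$ joins $u$ to $v$. The set $U$ is independent of the sampled graph. Counting paths thus gives
\[
\sum_v\E\rho_{uv}^2\le2+2\sum_{k\ge1}D(D-1)^{k-1}(2\eta/K)^k=O(1).
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:corr} complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:low}}

By Lemma~\ref{lem:corr}, it suffices to show that $\sum_v|\rho_{uv}|=o(n)$, uniformly in $u$, the sampled graph and the outcomes.

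\smallskip\noindent{\it Condition (i).} We follow \cite{Wei06}. Consider all Ising models on multigraphs of maximum degree at most $D$, with arbitrary external fields and with couplings $\beta_e$ such that $|\tanh\beta_e|\le\theta$. For nodes $u,v$, let $\tanh h_u^\pm$ be the mean of $\tau_u$ given $\tau_v=\pm1$. Let $a_r$ be the supremum of $|h_u^+-h_u^-|/2$ over the instances in which $u$ has degree at most $D-1$ and lies at distance at least $r$ from $v$. Thus $a_0=\infty$.

Suppose that $u\ne v$ has external field $h_0$ and edges with couplings $\beta_i$ to nodes $u_i$, which need not be distinct. Write the odds of $\tau_u$ as a telescoping product, changing the sign seen by one edge at a time. This gives
\[
h_u^\pm=h_0+\sum_i\artanh\big(\tanh\beta_i\,\tanh h^{\pm,i}_{u_i}\big).
\]
Here $h^{\pm,i}$ refers to the model with $u$ deleted and with an extra field at each $u_j$, equal to $\beta_j$ for $j<i$ and to $-\beta_j$ for $j>i$. In that model $u_i$ has degree at most $D-1$.

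Let $\varphi(a)=\artanh(\theta\tanh a)$. Its derivative is even, strictly decreasing in $|a|$, increasing in $\theta$, and equal to $\theta$ at 0. Hence $\varphi(h+a)-\varphi(h-a)\le2\varphi(a)$ for $a\ge0$, and $a_r\le(D-1)\varphi(a_{r-1})$. Now $\varphi$ is bounded and $(D-1)\varphi(a)<a$ for $a>0$, so $a_r\to0$.

Apply the recursion once more at a node of degree at most $D$, and average over $U$. We get $|\rho_{uv}|\le D\varphi(a_{r-1})$ whenever $u$ and $v$ are at distance at least $r$. Balls of radius $r$ have bounded size, so the claim follows.

\smallskip\noindent{\it Condition (ii).} Let $B=p/q$, $z=2B^{D/2}/(K-D)$ and $z_0=1-B^{-1/2}$, so that $0<z<z_0$. Let $\mathcal C_u$ be the component of $u$ in the sampled graph induced on $U$, and let it be empty if $u\notin U$. Exchanging labels 1 and 2 on $\mathcal C_u$ preserves $\mu$. Therefore $\sum_v|\rho_{uv}|\le\av{|\mathcal C_u|}$.

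Fix a connected set $S\ni u$ of size $k$, with outer vertex boundary $\partial S$. Condition on labels outside $S$ for which $\partial S\cap U=\emptyset$. Consider the product of the weights $\exp(\ell_t1_{\{\sigma_{u_t}=\sigma_{v_t}\}})$ over the edges touching $S$. At most $(Dk-|\partial S|)/2$ edges lie inside $S$. So each of the $2^k$ labellings of $S$ by $\{1,2\}$ has weight at most $B^{(Dk-|\partial S|)/2}$. On the other hand, greedy colouring gives at least $(K-D)^k$ labellings in which every edge touching $S$ has distinct labels at its ends. Each of these has weight 1. Thus
\[
\mu(\mathcal C_u=S)\le z^kB^{-|\partial S|/2}=(z/z_0)^k\,z_0^{k}(1-z_0)^{|\partial S|}.
\]
The quantity $z_0^{k}(1-z_0)^{|\partial S|}$ is the probability that $S$ is the cluster of $u$ in site percolation with parameter $z_0$. Its sum over $S$ is at most 1. Hence $\mu(|\mathcal C_u|=k)\le(z/z_0)^k$, and $\av{|\mathcal C_u|}=O(1)$.\qed

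\subsection{Proof of Theorem~\ref{thm:small}}

Below, $C$ denotes absolute constants. We may assume $s\le1/2$. Then $(p-q)/p=s/(D(p-q))\le1/2$, so $p\le2q$ and $p\le2/3$. Also $Dp=(D(p-q))^2/s\ge1/s$.

Let $\E_t$ denote expectation given the labels, the past and the $t$-th pair. We have $|\ell_t|\le2(p-q)/p\le1$ if $Y_t=1$, and $|\ell_t|\le3(p-q)$ if $Y_t=0$. Up to its sign, $\E_t\ell_t$ is a Kullback--Leibler divergence, which is at most the $\chi^2$ divergence. Hence
\begin{equation}\label{eq:mom}
|\E_t\ell_t|\le4\kappa,\qquad \E_t\ell_t^2\le10\kappa .
\end{equation}

\noindent{\it Step 1: trimming.} Let $\chi_t=1$ if neither $u_t$ nor $v_t$ has had more than $3Dp$ positive outcomes before time $t$, and let $\chi_t=0$ otherwise. Define $J'$ like $J$, with $\chi_t\ell_t$ in place of $\ell_t$. The final number $N_v$ of positive outcomes at $v$ satisfies $\E e^{N_v}\le e^{(e-1)Dp}$. Therefore
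\begin{equation}\label{eq:trim}
\E\max_\sigma|\mathcal E_J-\mathcal E_{J'}|\le\sum_v\E\big[2N_v1_{\{N_v>3Dp\}}\big]\le6nDp\,e^{-(4-e)Dp}\le Cne^{-1/s}.
\end{equation}

\noindent{\it Step 2: removing few nodes.} We use two lemmas, proved in the next subsections.

\begin{lemma}\label{lem:diag}
There is an absolute constant $c'>0$ such that, for $s\le c'$, there is a random diagonal matrix $\Delta\succeq0$ with $\E\tr\Delta\le16ne^{-c'/s}$ and $\pm J'\preceq\frac1{16}\Id+\Delta$.
\end{lemma}

\begin{lemma}\label{lem:ht}
Let $J''$ be symmetric with operator norm at most $1/8$, and let $\mu''\propto e^{\mathcal E_{J''}}$. For all $h_v\in\mathbb R^K$, we have $\log\E_{\mu''}\exp(\sum_vh_v\cdot x_v)\le\sum_v\|h_v\|^2$.
\end{lemma}

Let $R=\{v:\Delta_{vv}>1/16\}$, so that $|R|\le16\tr\Delta$. Obtain $J''$ from $J'$ by setting the rows and columns in $R$ to zero. Its operator norm is at most $1/8$.

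Let $\|\cdot\|_*$ be the norm defined by the quadratic form $\frac1{16}\Id+\Delta$. Lemma~\ref{lem:diag} gives $|y^\top J'y'|\le\|y\|_*\|y'\|_*$, also for vectors with entries in $\mathbb R^K$. The restrictions of $x$ to $R$ and to its complement satisfy $\|x_R\|_*^2\le2\tr\Delta$ and $\|x_{V\setminus R}\|_*^2\le n/8$. Hence
\[
|\mathcal E_{J'}-\mathcal E_{J''}|\le\tfrac12\sqrt{n\tr\Delta}+\tr\Delta .
\]
Let $\Gamma=\max_\sigma|\mathcal E_J-\mathcal E_{J''}|$. With \eqref{eq:trim} and $c'\le1$, we get $\E\Gamma\le Cne^{-c'/(2s)}$.

\smallskip\noindent{\it Step 3: change of measure.} We have $KL(\mu\|\mu'')\le2\Gamma$. Take $F_\varpi$ as in Lemma~\ref{lem:corr}. The entropy inequality and Lemma~\ref{lem:ht} give, for every $\lambda>0$,
\[
\lambda\av{\max_\varpi F_\varpi}\le2\Gamma+\log K!+\lambda^2n .
\]
Taking expectations and optimizing over $\lambda$, we obtain $\Adv_n^\pi\le2\sqrt{(2\E\Gamma+\log K!)/n}$. For $n\ge e^{1/s}$ and $s\le c$, this is at most $e^{-c/s}$ if $c$ is small enough.\qed

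\subsection{Proof of Lemma~\ref{lem:diag}}

Let $\xi_t=\chi_t(\ell_t-\E_t\ell_t)$ and $w_t=\xi_t^2+\E_t\xi_t^2$. Each node has at most $3Dp+1\le4Dp$ positive outcomes with $\chi_t=1$. So \eqref{eq:mom} and the bounds on $|\ell_t|$ give, for every node $v$,
\begin{equation}\label{eq:w}
\sum_{t:\,v\in\{u_t,v_t\}}w_t\le Cs .
\end{equation}
For $y\in\mathbb R^n$, let $Q(y)=\sum_t\xi_ty_{u_t}y_{v_t}$. Put $L=c'/s\ge1$ and $\lambda=\sqrt{L/s}\ge1$.

\smallskip\noindent{\it One scale.} Let $\mathcal Z=\{0,\pm1,\pm2,\pm4,\dots\}^n$. For $y\in\mathcal Z$, let $Q_1(y)$ and $W_1(y)$ be the sums of $\xi_ty_{u_t}y_{v_t}$ and of $w_ty_{u_t}^2y_{v_t}^2$ over the times $t$ with $\min(|y_{u_t}|,|y_{v_t}|)=1$. The inequality $e^{a-a^2/2}\le1+a+a^2/2$ holds for all real $a$. As in \cite{BT08}, it implies
\[
\E\exp\big(\pm\lambda Q_1(y)-\tfrac12\lambda^2W_1(y)\big)\le1 .
\]
For $k\in\mathbb Z$, write $k_+=\max(k,0)$ and define
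\[
P_k(y)=\sum_{v:\,y_v\ne0}\big(L+3k_++\log(4|y_v|)\big),\qquad
\Xi_k^\pm=\sup_{y\in\mathcal Z}\big[\pm\lambda Q_1(y)-\tfrac12\lambda^2W_1(y)-P_k(y)\big].
\]
Taking $y=0$ shows that $\Xi_k^\pm\ge0$. Moreover,
\[
\E\Xi_k^\pm\le\log\sum_{y\in\mathcal Z}e^{-P_k(y)}=n\log(1+e^{-L-3k_+}).
\]
Hence $\Xi=\sum_k4^k(\Xi_k^++\Xi_k^-)$ satisfies $\E\Xi\le4ne^{-L}$.

\smallskip\noindent{\it All scales.} Let $z$ have entries in $\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$. Define $z^k\in\mathcal Z$ by $z^k_v=2^{-k}z_v1_{\{|z_v|\ge2^k\}}$. Then $Q(z)=\sum_k4^kQ_1(z^k)$. By \eqref{eq:w},
\[
\sum_k4^kW_1(z^k)\le\sum_tw_t\max(z_{u_t}^2,z_{v_t}^2)\le Cs\sum_vz_v^2 .
\]
A coordinate with $|z_v|=2^j$ contributes to $\sum_k4^kP_k(z^k)$ the amount
\[
\sum_{k\le j}4^k\big(L+3k_++(j-k+2)\log2\big)\le CL(z_v^2+z_v^4).
\]
Combining these bounds with the definition of $\Xi$, we get
\begin{equation}\label{eq:Q}
|Q(z)|\le C\sqrt{Ls}\sum_v(z_v^2+z_v^4)+\Xi .
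\end{equation}
For an arbitrary real vector, round the coordinates independently and without bias to the adjacent signed powers of 2. This preserves $Q$ in expectation, because $u_t\ne v_t$. So \eqref{eq:Q} holds on all of $\mathbb R^n$, with a larger $C$.

\smallskip\noindent{\it Duality.} This step is in the spirit of \cite{LLV17}. Let $X\succeq0$ have diagonal entries at most 1. Average \eqref{eq:Q} over a centred Gaussian vector with covariance $X$, for which $\E(z_v^2+z_v^4)\le4X_{vv}$. The remaining part of $J'$, built from $\chi_t\E_t\ell_t$, has absolute row sums at most $4s$. Hence, for $c'$ small enough,
\[
|\tr(J'X)|\le(C\sqrt{c'}+4s)\tr X+2\Xi\le\tfrac1{16}\tr X+2\Xi .
\]
By semidefinite duality, there are diagonal matrices $\Delta^\pm\succeq0$ of trace at most $2\Xi$ such that $\pm J'-\frac1{16}\Id\preceq\Delta^\pm$. Take $\Delta=\Delta^++\Delta^-$.\qed

\subsection{Proof of Lemma~\ref{lem:ht}}

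The argument is that of \cite{BB19}. Since $\|x_v\|$ is constant, we may replace $J''$ by $\Sigma=J''+\frac14\Id$, whose spectrum lies in $[1/8,3/8]$. We let $\Sigma$ act on $(\mathbb R^K)^n$.

Draw $x$ from $\mu''$ tilted by $e^{h\cdot x}$. Let $\phi$ be $\Sigma x$ plus an independent centred Gaussian vector with covariance $\Sigma$. Let $\Lambda$ be the log-Laplace transform of a single $x_v$ under the uniform law, so that $0\preceq\nabla^2\Lambda\preceq\Id$. Given $\phi$, the $x_v$ are independent with means $\nabla\Lambda(\phi_v+h_v)$. The density of $\phi$ is proportional to
\[
\exp\Big(-\tfrac12\phi\cdot\Sigma^{-1}\phi+\sum_v\Lambda(\phi_v+h_v)\Big),
\]
which is strongly log-concave with constant $8/3-1$. The law of total variance and the Brascamp--Lieb inequality give $\mathrm{Var}(y\cdot x)\le(1+3/5)\|y\|^2$ for all $y$. Thus the log-Laplace transform of $\mu''$ has Hessian at most $2\,\Id$ everywhere. Its gradient at zero vanishes by symmetry.\qed

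\section{Select-and-Link}

\subsection{Proof of Theorem~\ref{thm:sl}}

The first lemma analyses Link. It is stated conditionally on all earlier observations.

\begin{lemma}\label{lem:link}
For every $K$ and $c_0>0$ there are $M_0\ge1$ and $c_1>0$ with the following property, for all $p,q$. Suppose that each of the $2G$ blocks satisfies $\av{\|m_g\|^2}\ge c_0$, and that $M\min\{1,r\kappa\}\ge M_0$. Then Link has advantage at least $c_1GM/n$.
\end{lemma}

The second lemma provides the graph $H$. Let $B=p/q$, except that $B=(1-q)/(1-p)$ if $K=2$ and $p+q>1$. For $K=2$, we then have $\theta=(B-1)/(B+1)$.

\begin{lemma}\label{lem:gadget}
Under the assumptions of Theorem~\ref{thm:sl}, there is $c_0>0$ such that the following holds for arbitrarily large $M$. There is a simple bipartite graph $H$ of maximum degree at most $D$, with $M$ ports of degree 1, all on the same side. Under the law proportional to $\prod_{uv\in E(H)}B^{1_{\{\sigma_u=\sigma_v\}}}$, the average $m$ of $x_v$ over the ports satisfies $\E\|m\|^2\ge c_0$.
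\end{lemma}

Fix such a graph with $M\kappa\ge M_0$. By \eqref{eq:post}, the posterior on a copy with all outcomes 1 is the law in Lemma~\ref{lem:gadget}. If $K=2$ and $p+q>1$, the posterior on a copy with all outcomes 0 becomes that law once the two labels are exchanged on the side without ports. In both cases, every kept copy has $\av{\|m_g\|^2}\ge c_0$.

Each copy is kept with probability at least $\min\{q,1-p\}^{|E(H)|}$. So $\E G=\Omega(n)$, and Lemma~\ref{lem:link} gives weak recovery. A port is used at most twice, so the budget is respected. The second round only joins different copies, so no pair is repeated.\qed

\subsection{Proof of Lemma~\ref{lem:link}}

Let $N=GM$. Let $m(f)=\frac1G\sum_gf_gm_g$ over the left blocks, and define $m'(f')$ likewise over the right blocks. Given the labels, $S(f,f')$ has mean $m(f)\cdot m'(f')$.

The deviation of $NS(f,f')$ from this mean has two parts. The first is due to the matching. A transposition changes $\sum_{(u,v)}f_{g(u)}f'_{g(v)}\,x_u\cdot x_v$ by at most 4. By the Azuma--Hoeffding bound, the log-Laplace transform of this part is at most $8N\lambda^2$.

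The second part is due to the outcomes. For $|a|\le1$, each outcome satisfies $\log\E e^{a(Y-\E Y)}\le pa^2$. So the log-Laplace transform of this part is at most $N\lambda^2/(r\kappa)$ for $|\lambda|\le r(p-q)$. This range contains $\lambda=\sqrt{r\kappa/M}$, because $Mr\kappa\ge1$.

There are $4^G$ pairs $(f,f')$, and replacing $f$ by $-f$ changes the sign of the deviation. The usual bound on the expectation of a maximum gives
\begin{equation}\label{eq:dev}
\E\max_{f,f'}\big|S(f,f')-m(f)\cdot m'(f')\big|\le\frac7{\sqrt M}+\frac3{\sqrt{Mr\kappa}}\le\frac{10}{\sqrt{M_0}} .
\end{equation}

By symmetry, the first coordinate of $m_g$ satisfies $\E|m_{g,1}|\ge\E m_{g,1}^2\ge c_0/K$. Let $f^\circ_g$ be its sign. The vector $\E m(f^\circ)$ is invariant under permutations of the labels $2,\dots,K$, and its coordinates sum to zero. It is therefore a multiple of $e_1-\frac1K\one$, with first coordinate at least $c_0/K$. The same holds on the right, and the two sides are independent. Hence
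\[
\E\max_{f,f'}m(f)\cdot m'(f')\ge(c_0/K)^2 .
\]

We now use Grothendieck's inequality, as in \cite{GV16}. The deterministic polynomial-time algorithm of \cite{AN06} returns signs with $S(\hat f,\hat f')\ge\alpha_0\max S$, for an absolute constant $\alpha_0\in(0,1)$. Using \eqref{eq:dev} twice, we get, for $M_0$ large enough,
\[
\E\|m(\hat f)\|\ge\E\big[m(\hat f)\cdot m'(\hat f')\big]\ge\alpha_0(c_0/K)^2-20/\sqrt{M_0}\ge\tfrac12\alpha_0(c_0/K)^2 .
\]

It remains to bound the advantage. For labels $i\ne j$, let $T(i,j)$ be the sum of $e_i\cdot x_v$ over the left ports labelled 1, plus the sum of $e_j\cdot x_v$ over those labelled 2. These $K(K-1)$ numbers sum to zero, and $T(i,j)-T(j,i)=N(e_i-e_j)\cdot m(\hat f)$. Hence $\max T\ge N\|m(\hat f)\|/K^{5/2}$. Choose $\varpi$ so that it maps $(1,2)$ to a maximizing pair. The randomly labelled nodes then contribute zero in expectation. The advantage is at least $\E[\max T]/n$, which proves the lemma.\qed

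\subsection{Proof of Lemma~\ref{lem:gadget}}

Let $\mathsf u$ be the uniform law on the labels, and let $I(a)=KL(a\|\mathsf u)$. Put
\[
\psi(i,j)=\frac{KB^{1_{\{i=j\}}}}{B+K-1}\in[1/B,B].
\]
The law $\nu_0=\psi/K^2$ on pairs of labels has uniform marginals.

\smallskip\noindent{\it Step 1.} We claim that some symmetric law $\nu$, with marginal $a$, satisfies
\begin{equation}\label{eq:pos}
2(D-1)I(a)-D\,KL(\nu\|\nu_0)>0 .
\end{equation}
For a positive vector $g$, take $\nu(i,j)=\nu_0(i,j)g_ig_j/Z$, where $Z$ is the normalizing constant. Then
\[
KL(\nu\|\nu_0)=2\E_a\log g-\log Z,\qquad I(a)\ge\tfrac D{D-1}\E_a\log g-\log\E_{\mathsf u}g^{D/(D-1)}.
\]
So the left side of \eqref{eq:pos} is at least $D\log Z-2(D-1)\log\E_{\mathsf u}g^{D/(D-1)}$.

For $K=2$, take $g=(1+\epsilon,1-\epsilon)$. The bound is $D\epsilon^2(\theta-\frac1{D-1})+O(\epsilon^4)$, which is positive for small $\epsilon$.

For $K\ge3$, let $k=K-1$ and $t=k^{2(D-1)/D}$, and take $g=(t,1,\dots,1)$. Then $\E_{\mathsf u}g^{D/(D-1)}=k$, so the bound is $D\log(Z/t)$. We compute
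\[
K(B+k)(Z-t)=(t-1)\big(B(t-k)-k(k-1)\big),
\]
and this is positive by \eqref{eq:Bo}.

\smallskip\noindent{\it Step 2.} Fix a small rational $\delta>0$, and let $N$ be large with $\delta N$ an integer. On one side, take $(1-\delta)N$ inner nodes with $D$ half-edges each, and $M=\delta DN$ ports with one half-edge each. On the other side, take $N$ nodes with $D$ half-edges each. Match the half-edges of the two sides uniformly at random. Call the resulting multigraph $\tilde H$. For a set $\mathcal A$ of labellings, let $Z_{\tilde H}(\mathcal A)$ be the average of $1_{\mathcal A}\prod_{uv\in E(\tilde H)}\psi(\sigma_u,\sigma_v)$ over uniform labels.

Let $a,w,b$ be the empirical laws of the labels of the inner nodes, the ports and the other side. Let $\bar a=(1-\delta)a+\delta w$. The empirical law $\nu$ of the label pairs on the edges has marginals $\bar a$ and $b$. Given the labels, each feasible $\nu$ has probability $\exp(-DN\,KL(\nu\|\bar a\otimes b)+O(\log N))$, by Stirling's formula. So a feasible type $(a,w,\nu)$ contributes $\exp(N\Phi+O(\log N))$ to $\E Z_{\tilde H}$, where
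\[
\Phi=D\big[I(\bar a)+I(b)-KL(\nu\|\nu_0)\big]-(1-\delta)I(a)-\delta DI(w)-I(b).
\]
The function $\Phi$ is continuous on a compact domain. The feasible types are polynomially many, and they become dense in this domain as $N$ grows. With $\nu$ from Step 1 and $w=b=a$, the value of $\Phi$ is the left side of \eqref{eq:pos} minus $\delta(D-1)I(a)$. Thus $\max\Phi>0$ for small $\delta$.

No maximizer has $w=\mathsf u$. If $w=a=\mathsf u$, then $KL(\nu\|\nu_0)\ge I(b)$ gives $\Phi\le0$. If $w=\mathsf u\ne a$, add $\epsilon(a-\mathsf u)$ to $w$ and subtract $\frac{\delta\epsilon}{1-\delta}(a-\mathsf u)$ from $a$. This leaves $\bar a$ unchanged. It raises $I(w)$ by $O(\epsilon^2)$, and by convexity it lowers $I(a)$ by an amount of order $\epsilon$. So it increases $\Phi$.

By compactness, there is $c_0>0$ such that $\mathcal A=\{\|w-\mathsf u\|^2\le2c_0\}$ satisfies
\begin{equation}\label{eq:ann}
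\E Z_{\tilde H}(\mathcal A)\le e^{-\Omega(N)}\,\E Z_{\tilde H}(\text{all labellings}).
\end{equation}

\noindent{\it Step 3.} Let $H$ be obtained from $\tilde H$ by keeping one edge from each set of parallel edges. Fix $\epsilon>0$ and expose the matching one edge at a time. While at least $\epsilon N$ edges remain, the next edge repeats a pair with probability at most $D^2/(\epsilon N)$. So more than $2\epsilon N$ edges are removed with probability at most $2^{DN}(D^2/(\epsilon N))^{\epsilon N}=e^{-\omega(N)}$.

Each removal changes the weights by a factor at most $B$, and all weights lie between $B^{-DN}$ and $B^{DN}$. Taking $\epsilon$ small, we see that \eqref{eq:ann} also holds for $H$. For large $N$, some realization of $H$ therefore gives $\mathcal A$ probability at most $1/2$. Since $m=w-\mathsf u$, this realization has $\E\|m\|^2\ge c_0$.\qed

\section{Proof of Theorem~\ref{thm:hsl}}

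\begin{lemma}\label{lem:hier}
The matchings defining $H_1,H_2,\dots$ can be chosen so that, for every $h$, each block of level $h$ satisfies $\av{\|m_g\|^2}\ge1/50$.
\end{lemma}

Take $M_0$ and $c_1$ from Lemma~\ref{lem:link}, with $c_0=1/50$. Suppose that, given the labels and the past, each pair of blocks is kept at level $j$ with probability at least $a_j$. The number $n_j$ of blocks of level $j$ satisfies $\E n_j\ge a_j(\E n_{j-1}-1)/2$. By induction, $\E n_h\ge n2^{-h}\prod_ja_j-1$. If $2^h\min\{1,\lfloor D/2\rfloor\kappa\}\ge M_0$, the two lemmas give
\begin{equation}\label{eq:hsl}
\Adv_n^{HSL}\ge\frac{c_1}2\Big(\prod_{j=1}^ha_j-\frac{2^{h+1}}n\Big).
\end{equation}
An edge sampled $r$ times, with $Z$ positive outcomes, has coupling
\begin{equation}\label{eq:coup}
(Z-rq)\log\frac{p(1-q)}{q(1-p)}-r\,KL(q,p),
\end{equation}
where $KL(q,p)$ is the divergence between the two Bernoulli laws. Given the labels, the counts $Z$ on different new edges are independent, and each stochastically dominates $\mathrm{Bin}(r,q)$.

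\smallskip\noindent{\it Part (i).} Below, $C'$ denotes constants depending only on $K$. As in the proof of Theorem~\ref{thm:small}, we have $p\le2q$, $p\le2/3$ and $Dp\ge1/s$. In particular, $KL(q,p)\le3\kappa$.

Let $h$ be the smallest integer with $2^h\ge3M_0/s$, and let $r_j=\lceil D2^{-j/6}/40\rceil$. For small $s$, we have $\sum_jr_j\le D/4+h\le D/2$, and \eqref{eq:hsl} applies. The logarithm in \eqref{eq:coup} is at least $(p-q)/p$. So an edge of level $j$ reaches coupling $b_j$ as soon as $Z\ge r_jq+t_j$, where
\[
t_j=\frac{b_jp}{p-q}+3r_j(p-q).
\]
We have
\[
r_jq\ge\frac{2^{-h/6}}{80s}\ge1,\qquad
\frac{t_j}{r_jq}\le\frac{C'}{D(p-q)}\le\frac12,\qquad
\frac{t_j^2}{r_jq}\le C'\Big(\frac{2^{-7j/6}}s+1\Big),
\]
provided that $c$ is small and $C$ is large.

Stirling's formula gives the standard bound $\mathbb P(\mathrm{Bin}(r,q)\ge rq+t)\ge\exp(-C'(1+t^2/(rq)))$, valid for $q\le1/2$, $rq\ge1$ and $0\le t\le rq/2$. A pair of blocks receives $2^{j-1}$ new edges at level $j$. So we may take
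\[
a_j=\exp\big(-C'(2^j+2^{-j/6}/s)\big).
\]
Since $2^h\le6M_0/s$, we get $\prod_ja_j\ge e^{-C'/s}$. The claim follows from \eqref{eq:hsl}.

\smallskip\noindent{\it Part (ii).} Here $\lfloor D/2\rfloor\kappa\to\gamma(a-b)^2/(2a)>0$, so a constant $h$ suffices in \eqref{eq:hsl}. Take $r_j=\lfloor D/(2h)\rfloor$. Then $\mathrm{Bin}(r_j,q)$ converges to a Poisson law with positive mean. In \eqref{eq:coup}, the logarithm tends to $\log(a/b)>0$ and the last term stays bounded. Hence the $a_j$ can be taken bounded away from zero.\qed

\subsection{Proof of Lemma~\ref{lem:hier}}

All couplings in a block are positive, so we can use the random-cluster representation \cite[Chapters 1 and 3]{Gri06}. In it, $\av{x_u\cdot x_v}$ equals $1-1/K$ times the probability that $u$ and $v$ are connected. Given all other edges, an edge with coupling $J$ is open with probability at least $(e^J-1)/(e^J-1+K)\ge J/(J+K)$.

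It therefore suffices to consider independent percolation in which the edges of level $j$ are open with probability $\omega_j=b_j/(b_j+K)$. Let $\alpha_j$ be the fraction of the nodes of $H_j$ in a largest open cluster. Then $\av{\|m_g\|^2}\ge\frac12(\E\alpha_h)^2$.

Suppose that $H_{j-1}$ has been chosen, and let $N=2^{j-1}$. Join two copies by a uniformly random matching. Condition on largest clusters in the two copies, of sizes $\alpha N$ and $\alpha'N$. The number of matching edges between them is hypergeometric. Hoeffding's comparison with sampling with replacement \cite[Theorem 4]{Hoe63} shows that none of these edges is open with probability at most $(1-\omega_j\alpha')^{\alpha N}\le e^{-N\omega_j\alpha\alpha'}$.

If one of them is open, then $\alpha_j\ge(\alpha+\alpha')/2$. Otherwise $\alpha_j$ falls short of this value by at most $\frac12\min(\alpha,\alpha')\le\frac12\sqrt{\alpha\alpha'}$. The expected loss is thus at most
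\[
\sup_{z\ge0}\tfrac12\sqrt z\,e^{-N\omega_jz}=(8eN\omega_j)^{-1/2}.
\]
Fix a matching that does at least as well as the average. We have $\alpha_0=1$ and $\omega_j^{-1/2}\le1+2^{j/3}/40$. Therefore
\[
\E\alpha_h\ge1-\frac1{\sqrt{8e}}\sum_{j\ge1}2^{-(j-1)/2}\Big(1+\frac{2^{j/3}}{40}\Big)\ge1-0.733-0.063>\frac15 ,
\]
which proves the lemma.\qed

\end{document}
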